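# A Sharp Cutoff for DNA-based Data Storage under Repeated Noisy Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary DNA storage channel in which the pool is copied a growing number of times before it is read. Each of $M$ strands of length $L=\beta\log M$ is synthesized once. In each of $t=\tau\log M$ rounds, every molecule is replaced by two noisy copies. Finally, every molecule is read once, in random order. All errors are independent bit flips with fixed probabilities. We determine the capacity whenever $\tau\ne\beta\sigma^*-1$, where $\sigma^*$ is an explicit entropy functional of broadcasting on the binary tree. Below this value, the capacity does not depend on $\tau$ or on the sequencing noise, and it is the same as if the genealogy of the reads were known. Above it, the capacity is zero, and the reads together carry at most $M^{1-\Omega(1)}$ bits about the input. Synthesis errors thus affect only the rate, and sequencing errors only the location of the cutoff.

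## I. Introduction

A DNA archive is an unordered pool of short molecules, and it is copied whenever it is amplified, refreshed or distributed. An error made in one copy is inherited by that copy's descendants. The reads are therefore the leaves of a forest that the decoder cannot see. We ask how many rounds of copying the data can survive if nobody decodes in between.

The capacity results we know of concern one or two generations of molecules. Shomorony and Heckel [2] introduced the noisy shuffling channel, whose binary symmetric case was recently settled for all parameters by Liu and Raviv [5]. Multiple independent reads per strand were treated in [3], [4]. Goyal, Pearson, Ribeiro and Kas Hanna [1] added inherited errors by separating synthesis from sequencing. Under conditions that let the reads be clustered by strand and by molecule, they showed that hiding this two-level genealogy costs nothing. Their model absorbs amplification into the sequencing stage.

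In this work amplification is a stage of its own, with a number of generations proportional to $L$. A read is then almost independent of its source strand, so the reads of a strand no longer form a Hamming cluster. For doubling with binary symmetric noise and a complete readout, we prove that the principle of [1] holds for

$$t^*=\sigma^*L-\log M+o(L)$$

rounds, after which no positive rate is achievable by any code.

Two other lines of work are close to ours. In phylogenetics, Mossel [6] and Daskalakis, Mossel and Roch [7] showed that $O(\log n)$ sites suffice to recover a tree with $n$ leaves when the noise is below the Kesten–Stigum bound. Those results do not give a sharp constant. Moreover, failure to recover a tree does not by itself limit the information about its root. For a bounded number of shuffled correlated views, Wang and Hu [8] showed that the matching threshold is the multivariate mutual information of [9]. Our computations on trees of constant height are of that kind.

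The main difficulty is to pass from constant to logarithmic height. There are polynomially more reads than message bits, so an entropy estimate with error $o(L)$ per read is useless for the converse. We show instead that a small leakage of information at one height forces an exponentially small leakage at greater heights. For achievability, the decoder must tolerate wrong links at every level. It keeps them from accumulating by estimating each position with a genealogy built from the other positions.

## II. Channel Model

Bits are written as $\pm1$, and logarithms are binary. Fix $\beta>1$, $\tau>0$, $p\in(0,1/2)$ and $p_{\rm syn},p_{\rm seq}\in[0,1/2)$. Let $L=\lfloor\beta\log M\rfloor$ and $t=\lfloor\tau\log M\rfloor$. The input $\mathbf X=(X_1,\dots,X_M)$ consists of strings in $\{\pm1\}^L$, and the channel has three stages.

1. **Synthesis.** Each $X_i$ passes through $\mathrm{BSC}(p_{\rm syn})$ and yields one molecule.
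2. **Amplification.** In each of $t$ rounds, every molecule is replaced by two independent outputs of $\mathrm{BSC}(p)$.
3. **Sequencing.** Each of the $n=M2^t$ final molecules passes through $\mathrm{BSC}(p_{\rm seq})$. The output $\mathbf Y$ is the multiset of the resulting reads.

### A. Basic notation for the channel model

Put $\theta=1-2p$, define $\theta_{\rm syn}$ and $\theta_{\rm seq}$ likewise, and let

$$\sigma=\frac{1+\tau}{\beta},\qquad\text{so that } n=2^{(\sigma+o(1))L}.$$

The proofs use only the limits of $(\log M)/L$ and $t/L$. The molecules form $M$ complete binary trees, whose leaves have *height* $0$. A position in $[L]$ is a *site*, and $h_2$ is the binary entropy function.

We will use the standard *type bound*. Consider finitely many independent arrays with $\ell$ columns, each invariant in law under column permutations. Their joint type is within $\delta$ of a law $P$ with marginals $P_i$ with probability at most

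$$2^{-\ell(\sum_iH(P_i)-H(P)-\epsilon)},\tag{1}$$

where $\epsilon\to0$ as $\delta\to0$ and $\ell\to\infty$.

### B. Capacity of the channel

A rate $R$ is achievable if there are codes with $\lceil2^{MLR}\rceil$ codewords whose average error probability vanishes as $M\to\infty$. The capacity $C_{\rm amp}$ is the supremum of the achievable rates.

## III. Our Main Result and Its Consequences

The result is stated in terms of the *tree channel*, which has one strand, one site and no shuffling. A uniform bit $X$ is synthesized, copied for $s$ rounds and sequenced, giving an ordered vector $Y^{(s)}\in\{\pm1\}^{2^s}$. Let $H_s=H(Y^{(s)})$ and $\bar H=\lim_s2^{-s}H_s$. Define

$$C_{\rm tree}=\lim_{s\to\infty}I(X;Y^{(s)}),\qquad \sigma^*=\inf_{s\ge0}\,(H_s-2^s\bar H),\qquad J=\lim_{s\to\infty}(2H_s-H_{s+1}).$$

Thus $J$ is the mutual information between the two halves of a deep tree. Section VI establishes the following facts.

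**Lemma 1.** *These limits exist, and $C_{\rm tree}$ and $J$ do not depend on $p_{\rm seq}$. We have $\sigma^*\le J<1$, and $\sigma^*=J$ if $p_{\rm seq}=0$. If $2\theta^2\le1$, then $C_{\rm tree}=\sigma^*=J=0$. If $2\theta^2>1$, then $\sigma^*>0$ and*

$$1-h_2(4p(1-p))\le J\le1-h_2(2p(1-p)).$$

**Theorem 1 (Converse bound).** *For the channel of Section II:*

*(a) $C_{\rm amp}\le(C_{\rm tree}-1/\beta)^+$, even if the reads are delivered arranged in their trees.*

*(b) If $\sigma>\sigma^*$, there is $\epsilon>0$ such that $I(\mathbf X;\mathbf Y)\le M^{1-\epsilon}$ for all large $M$ and all input distributions. In particular, $C_{\rm amp}=0$.*

**Theorem 2 (Achievability bound).** *For the channel of Section II, if $\sigma<\sigma^*$, then $C_{\rm amp}\ge C_{\rm tree}-1/\beta$.*

Together, the theorems give

$$C_{\rm amp}=\begin{cases}(C_{\rm tree}-1/\beta)^+,&\tau<\beta\sigma^*-1,\\ 0,&\tau>\beta\sigma^*-1.\end{cases}$$

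The impossibility result extends to the random sampling of [1].

**Corollary 1.** *Let each strand be synthesized a random number of times, with an i.i.d. law $Q_{\rm syn}$ of finite mean. Replace sequencing by any readout whose law depends only on the final multiset of molecules. If $\sigma>J$, the capacity is zero.*

*Proof.* We may assume that $Q_{\rm syn}$ has positive mean. The number of synthesized molecules is then $\Theta(M)$ with probability $1-o(1)$, and it is independent of the input. Apply Theorem 1(b) to these molecules with $p_{\rm syn}=p_{\rm seq}=0$. Data processing gives $I(\mathbf X;\mathbf Y)=o(ML)$. ∎

As an example, let $p=0.01$, $p_{\rm syn}=p_{\rm seq}=0$ and $\beta=10$. Section VI gives $C_{\rm tree}>0.91$ and $0.759<J<0.860$. The capacity exceeds $0.81$ for every $\tau\le6.5$, and it is zero for every $\tau\ge7.6$.

We draw three conclusions.

- **The loss is abrupt and is caused by shuffling.** If $p_{\rm syn}\le p$, then $C_{\rm tree}\ge J$ by (10) below. A cutoff at a positive value of $\tau$ is then a jump of at least $\tau/\beta$, although $C_{\rm tree}$ does not change.
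- **The errors have separate roles.** The rate does not depend on $p_{\rm seq}$, and $\sigma^*$ does not depend on $p_{\rm syn}$. Sequencing noise can bring the cutoff forward, since $\sigma^*\le1-\bar H\le1-h_2(p_{\rm seq})$.
- **The data are lost while the pool is still sparse.** At the cutoff it occupies an exponentially small fraction of $\{\pm1\}^L$.

We do not treat $\sigma=\sigma^*$. Theorem 2 uses a complete readout, and its decoder is not efficient. Protocols in which an error-free template survives each round define a different channel.

## IV. Converse Bound

We measure how well the ancestor of a subtree is hidden among unrelated reads, in the spirit of the privacy blanket of [17]. Sums of multisets are written with $+$, and $*$ is the corresponding convolution of measures.

A *branch of height $h$ with source $u$* is obtained by copying $u$ once and growing a tree of height $h$ from the copy. Let $P_u^h$ be the law of its multiset of reads, and let $\bar P^h$ be the average of $P^h_u$ over uniform $u$.

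**Definition 1.** A *background* $\mathcal B$ is a finite list of heights. For each entry, a branch of that height is grown from an independent uniform source. Let $\mu$ be the vector of sources, $B$ the multiset of all the reads, $Q_\mu$ its law given $\mu$, and $|\mathcal B|$ its size. The *leakage* at height $h$ is

$$\gamma(h,\mathcal B)=\frac1L\,\mathbb E_\mu\, D\big(P_u^h*Q_\mu\,\big\|\,\bar P^h*Q_\mu\big).$$

Multiplying all strings by a fixed string is a symmetry, so $\gamma$ does not depend on $u$. Hence $L\gamma=I(U;Z+B\mid\mu)$, where $Z$ is a branch with a uniform source $U$. We write $k\mathcal B$ for $k$ copies of $\mathcal B$.

Densities and norms on $\{\pm1\}^L$ refer to the uniform measure. We write $\chi_S(u)=\prod_{e\in S}u_e$ and $\hat f(S)=\langle f,\chi_S\rangle$. One copying step acts on densities by the operator $T$ that multiplies $\hat f(S)$ by $\theta^{|S|}$.

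### A. Proof of converse bound

**Claim 1.** *Send each of $M$ strands once through a fixed binary-input symmetric channel with finite output alphabet and capacity $C_W$, and shuffle the outputs. For every input law, the mutual information is at most $M(LC_W-\log M)^++o(ML)$.*

For the BSC, this is the theorem of [5]. To obtain part (a), fix $s$ and apply Claim 1 to the channel that maps a bit to its $2^s$ ordered descendants after $s$ rounds. The full trees can be generated from these outputs. Let $s\to\infty$ and use Fano's inequality.

Part (b) rests on four further claims.

**Claim 2.** *Let $V_1,\dots,V_N$ be independent uniform strings, and let $U_i$ be a noisy copy of $V_i$. If $O$ depends on $\mathbf V$ only through $\mathbf U$, then*

$$\sum_iI(V_i;O\mid(V_j)_{j\ne i})\le\frac{\theta}{1-\theta}I(\mathbf U;O).$$

**Claim 3.** *For each $\sigma_0\in(\sigma^*,1)$ there are a constant $h_0$ and backgrounds $\mathcal B_0$, all of whose heights equal $h_0$, such that $|\mathcal B_0|=O(2^{\sigma_0L})$ and $\gamma(h_0,\mathcal B_0)\to0$.*

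**Claim 4.** *For all $h$, $j$ and $\mathcal B$, we have $\gamma(h+j,\mathcal B)=O\big(2^j\sqrt{L\gamma(h,\mathcal B)}+2^{-L}\big)$.*

**Claim 5.** *There are $a\in(0,1/4)$, $c>0$ and integers $r<d$, depending only on $p$ and $\beta$, with $h_2(2a)\le1/(8\beta)$ and $1+\theta^r\le2^{c/2}$, for which the following holds.*

*Let $N\ge\sqrt M$, and let $Z$ be the multiset of reads of trees of height $h+d$ with random roots $U_1,\dots,U_N$. Suppose that a probability density $\nu^*$ with $\Lambda:=\|\nu^*\|_\infty\le2^{cL/2}$ satisfies*

$$\mathbb E\Big(\frac{\theta^{r|S|}}N\sum_i\chi_S(U_i)-\hat\nu^*(S)\Big)^2\le\frac1N\qquad\text{for all }|S|\le2aL.\tag{2}$$

*If $(B,\mu)$ is an independent realization of $2^d\mathcal B$, then*

$$I(\mathbf U;Z+B\mid\mu)\le O(NL)\Big(\sqrt{\Lambda\,\gamma(h,\mathcal B)^3}+2^{-cL}\Big).$$

*Improving the leakage.* Apply Claim 5 with $N=\lceil\sqrt M\rceil$ independent uniform roots and $\nu^*=1$. Then apply Claim 2 with $O=(Z+B,\mu)$. Each term on its left side equals $L\gamma(h+d,\mathcal B')$, where $\mathcal B'$ consists of $2^d\mathcal B$ and $N-1$ branches of height $h+d$. Hence

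$$\gamma(h+d,\mathcal B')=O\big(\gamma(h,\mathcal B)^{3/2}+2^{-cL}\big).\tag{3}$$

Starting from leakage $o(1)$, we reach leakage $O(2^{-cL})$ after $O(\log L)$ applications of (3). Call this sequence of applications a *boost*. After a boost, Claim 4 lets us climb up to $cL/4$ levels with the same background and leakage at most $2^{-cL/5}$.

*Reaching the roots.* Choose $\sigma^*<\sigma_0<\min(\sigma,1)$ and start from Claim 3. Alternate boosts with climbs of $\lfloor cL/8\rfloor$ levels, until a boost ends within $cL/4$ of height $t-d$. Then climb to $t-d$.

There are $O(1)$ boosts, and each multiplies the existing background by $L^{O(1)}$. We obtain a background $\mathcal B$, with all heights at most $t-\Omega(L)$, such that

$$\gamma(t-d,\mathcal B)\le2^{-cL/5},\qquad|\mathcal B|\le L^{O(1)}\big(2^{\sigma_0L}+\sqrt M\,2^t\big)\le M^{1-3\eta}2^t\tag{4}$$

for a small constant $\eta>0$.

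*Arbitrary inputs.* Let $M_0=\lceil M^{1-\eta}\rceil$. Reveal $X_1,\dots,X_{M_0}$ and the integers $\sum_{i>M_0}\chi_S(X_i)$ for $|S|\le2aL$. This costs at most $M_0L+M^{1/8+o(1)}$ bits. Condition on their values.

We find the background $2^d\mathcal B$ inside the first $M_0$ trees. Choose $g=O(\log L)$ with $(1-\theta^g)^L\ge1/2$, and allot $\lfloor M_0/t\rfloor$ trees to each height $h$ occurring in $\mathcal B$. Below each node of height $h+1+g$ in these trees, select one node of height $h+1$ and one of its two branches.

Given the strings at height $h+1+g$, the selected sources are independent and have densities at least $1/2$. Each can therefore be generated by tossing a fair coin and, on heads, drawing a fresh uniform string. There are at least $M^{1-2\eta}2^{t-h}$ coins. By (4), they supply enough branches for $2^d\mathcal B$, except with probability $\exp(-M^{\Omega(1)})$. Given the coins and $\mu$, the unused reads of these trees are independent of the input, of $B$ and of the other trees.

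It remains to bound $I(\mathbf U;Z+B\mid\mu)$ for the other $N=M-M_0$ trees. Fix any input consistent with the revealed values. For that input, let $\nu^*$ be the density of a string at depth $r$ in a uniformly chosen one of these trees. Then $\Lambda\le(1+\theta^r)^L\le 2^{cL/2}$. The coefficients of $\nu^*$ of degree at most $2aL$ are determined by the revealed integers. Condition (2) follows because synthesis errors are independent across strands.

Claim 5 and (4) now give the bound $O(ML2^{-cL/20})$. Adding the cost of the revealed values proves part (b). ∎

### B. Proofs of intermediate claims

We use the following continuity bound. If $W\in\{\pm1\}^L$ and the law of $(W,O)$ is within total variation distance $\delta$ of some product law, then

$$I(W;O)\le O(L)\,(\delta+2^{-L}).\tag{5}$$

Indeed, the law is within $3\delta$ of the product of its own marginals. So $W$ can be coupled to a variable $W'$ independent of $O$ with $\Pr(W\ne W')\le3\delta$. Then $I(W;O)\le H(W\mid W')$, and Fano's inequality applies.

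*Proof of Claim 1.* As in [5], we approximate the law of one output by a member of a small family. Let $W(y|x)$ be the strand channel, and let $Q$ be its output law under a uniform input. Put $g(y)=\sum_iW(y|X_i)$.

Reveal $\lceil M/L\rceil$ strands sampled with replacement, at a cost of $O(M)$ bits. Let $q$ be the equal mixture of $Q$ and the sample average of $W(\cdot|X_i)$. When the outputs are listed in random order, their likelihood is at most $\prod_jg(y_j)/M!$. The mutual information is therefore at most

$$M\,\mathbb E\log\frac{g(Y_1)}{Mq(Y_1)}+O(M).$$

The logarithm never exceeds $L+1$, since $W\le2^LQ$.

Call $i$ *light* for $y$ if $W(y|X_i)\le g(y)/L^3$. If the light indices contribute at least $g(y)/L$ to $g(y)$, Chebyshev's inequality gives $Mq(y)\ge g(y)/(4L)$ with probability at least $1-4/L$.

Otherwise, the source $i$ of $y$ is light with posterior probability at most $1/L$. If it is not light, the logarithm is at most $\log\big(2L^3W(y|X_i)/(MQ(y))\big)$. By symmetry and the law of large numbers, this is at most $LC_W-\log M+o(L)$ outside an event of probability $o(1)$. ∎

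*Proof of Claim 2.* We compare flips with erasures, as in [16]. By reversibility, $\mathbf V$ can be generated by keeping each bit of $\mathbf U$ with probability $\theta$ and resampling it otherwise.

Let $K_x$ contain each of the $NL$ positions independently with probability $x$, and put $f(x)=I(\mathbf U_{K_x};O\mid K_x)$. The bits of $\mathbf U$ are independent, so

$$f'(x)=\sum_eI\big(\mathbf U_e;O,\mathbf U_{K_x\setminus\{e\}}\mid K_x\big),$$

which is nondecreasing in $x$. By data processing, the $i$th term of the claim is at most the information between the kept bits of $U_i$ and the pair consisting of $O$ and all other kept bits. The chain rule bounds the sum of these terms by $\theta f'(\theta)$. Finally, $(1-\theta)f'(\theta)\le f(1)=I(\mathbf U;O)$. ∎

*Proof of Claim 3.* Grow trees of constant height $h_0$ from $N=\lceil2^{\sigma_0L}\rceil$ independent uniform roots $\mathbf U$, and let $Z$ be the multiset of reads. By Claim 2, it suffices to prove $I(\mathbf U;Z)=o(NL)$. Put

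$$F=\min_{s\le h_0}2^{h_0-s}(H_s-\sigma_0).$$

The multiset $Z$ is determined by the multiset of the $N'=N2^{h_0-s}$ ordered read arrays of height $s$. In expectation, all but $o(N')$ of them lie in a typical set of size $2^{L(H_s+o(1))}$. Since $H_s\ge1>\sigma_0$, counting multisets gives $H(Z)\le NL(F+o(1))$.

For the conditional entropy, let $\mathcal V$ index the root and the reads of one tree. For $A\subseteq\mathcal V$, let $H(A)$ be the entropy at one site. Count the tuples of distinct reads that are jointly typical with $U_1$. Grouping the entries and $U_1$ by their tree of origin gives a partition $\pi$ of $\mathcal V$. There are $O(N^{|\pi|-1})$ tuples for each $\pi$. By (1), the expected count is at most

$$\max_\pi2^{L\left(\sigma_0(|\pi|-1)-\sum_{A\in\pi}H(A)+H(\mathcal V)+o(1)\right)}.$$

The logarithm of this quantity bounds, up to $o(L)$, the entropy of the ordered reads of one tree given $(Z,\mathbf U)$. Given $\mathbf U$ alone, all the ordered reads have entropy $NL(H(\mathcal V)-1)$. Subtracting, we get

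$$\frac{H(Z\mid\mathbf U)}{NL}\ge\min_\pi\sum_{A\in\pi}(H(A)-\sigma_0)-(1-\sigma_0)-o(1).$$

By Lemma 2 in Section VI, the right side is $\min\{H(\mathcal V)-1,F\}-o(1)$.

Now $H(\mathcal V)\ge2^{h_0}\bar H$, whereas $H_s-\sigma_0<2^s\bar H$ for some $s$. Thus $F\le H(\mathcal V)-1$ when $h_0$ is large, and the two entropy bounds match. ∎

*Proof of Claim 4.* Given its strings at height $h+1$, a branch of height $h+j$ is a sum of $2^j$ independent branches of height $h$. Replace their laws by $\bar P^h$, one at a time. Convolution contracts total variation, so the same background serves for every replacement. By Pinsker's inequality, each replacement costs at most $\sqrt{L\gamma(h,\mathcal B)}$ on average over $\mu$. The final law does not depend on the source, and (5) applies. ∎

*Proof of Claim 5.* Choose $a$ as stated, and then $c$ with $4c<1/(8\beta)$ and $\theta^{2a}\le2^{-12c}$. Choose $r$ as stated, and then $r_0\ge2$ with $2^{r+1}\log(1+2\theta^{r_0})\le c$. Put $d=r+r_0+1$, $k=2^{r_0}$, $A=2^{cL/2^d}$ and $\gamma=\gamma(h,\mathcal B)$.

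Each tree splits into $2^{r+1}$ branches of height $h+r_0$, which we call *packets*. Their sources lie at depth $r$.

*Step 1: hiding one packet.* For $x\ge A\ge e^2$ we have $x\ln x-x+1\ge(x\ln A)/2$. Splitting according to whether the likelihood ratio exceeds $A$ therefore gives, for every $u$,

$$P_u^h*Q_\mu=G+E,\qquad0\le G\le A\,\bar P^h*Q_\mu,\qquad\mathbb E_\mu|E|=O(\gamma).$$

Here $E$ is a nonnegative measure of mass $|E|$.

A packet with source $v$ consists of $k$ branches of height $h$, whose sources are $r_0$ copying steps from $v$. Give each branch its own copy of $\mathcal B$, and expand the convolution of the $k$ decompositions. The copies are independent, so the terms with at least three factors $E$ have total expected mass $O(\gamma^3)$.

The remaining terms are dominated by a sum over pairs of branches. In each summand the two chosen factors are kept whole, and every other factor is replaced by $A\bar P^h*Q_\mu$. At one site, two sources have conditional law

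$$\tfrac14\big(1+\theta^{r_0}v(u_1+u_2)+\kappa u_1u_2\big)$$

for some $\kappa\ge0$. This is at most $1+2\theta^{r_0}$ times its average over $v$.

Consequently, apart from a measure of expected mass $O(\gamma^3)$, the law of the packet plus $k\mathcal B$ is at most $A'R_\mu$. Here $A'=k^2A^k(1+2\theta^{r_0})^L$, and $R_\mu$ is a probability measure that does not depend on $v$.

*Step 2: the next source has a flat posterior.* Add the $N'=2^{r+1}N$ packets to $B$ in a hidden, uniformly random order. Let $Z_i$ be the multiset after $i$ additions. Let $V_i$ be the source of the $i$th packet and $W_i$ the string at its top. Put $O_i=(\mathbf U,Z_{i-1},\mu)$. Since $Z_i$ is a function of $Z_{i-1}$ and that packet,

$$I(\mathbf U;Z+B\mid\mu)\le\sum_{i\le N'}I(W_i;O_i).\tag{6}$$

Condition on $\mathbf U$ and on the order. Apply Step 1, with disjoint parts of $2^d\mathcal B$, to the earlier packets from the same tree as packet $i$. The other trees are independent of $V_i$, and the density of $V_i$ is at most $(1+\theta^r)^L$. Our choice of constants gives $(1+\theta^r)^L(A')^{2^{r+1}}\le2^{4cL}$. After averaging,

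$$P_{V_i,O_i}\le2^{4cL}\,\mathrm{Unif}\otimes R+E',\qquad|E'|=O(\gamma^3),$$

for some probability measure $R$.

Let $\nu$ be the density of $V_i$ given $O_i$. Write $\nu=\nu_1+\nu_2$, where $\nu_2=\nu\,\mathbf 1\{\nu>2^{8cL}\}$, and let $w=\|\nu_2\|_1$. The support of $\nu_2$ has uniform measure at most $2^{-8cL}$, so

$$\mathbb Ew\le2^{-4cL}+O(\gamma^3).\tag{7}$$

*Step 3: its low-degree coefficients are known.* The coefficient $\hat\nu(S)$ is the conditional expectation, given $O_i$, of the average of $\chi_S$ over the sources of the $N'-i+1$ remaining packets.

In $L^2$, that average is within $(N'-i+1)^{-1/2}$ of the average over all packets. The trees are independent given $\mathbf U$. So by (2), the average over all packets is within $2N^{-1/2}$ of $\hat\nu^*(S)$ when $|S|\le2aL$.

Put $\Phi=\sum_{|S|\le2aL}|\hat\nu(S)-\hat\nu^*(S)|$. The average of $\mathbb E\Phi$ over $i$ is at most

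$$4\cdot2^{h_2(2a)L}N^{-1/2}\le2^{-4cL}.$$

*Step 4: one copying step removes the rest.* Let $f$ have degree at most $aL$ and $\|f\|_2=1$. Then $f^2$ is nonnegative, has degree at most $2aL$, and has Fourier coefficients bounded by $1$. Hence

$$\langle\nu_2,f\rangle^2\le w\langle\nu,f^2\rangle\le w(\Lambda+\Phi).$$

It follows that the part of $\nu_1-\nu^*$ of degree at most $aL$ has squared norm $O(w\Lambda+\Phi)$. After applying $T$, the remaining part has squared norm at most $4\theta^{2aL}2^{8cL}\le4\cdot2^{-4cL}$. Therefore

$$\|T\nu-T\nu^*\|_1\le w+\|T(\nu_1-\nu^*)\|_2=O\Big(\sqrt{w\Lambda+\Phi+2^{-4cL}}\Big).$$

The density of $W_i$ given $O_i$ is $T\nu$, and $T\nu^*$ is fixed. The claim follows from (5), (6), (7), Step 3 and Jensen's inequality. ∎

## V. Achievability Bound

Fix $\sigma<\sigma_1<\sigma_2<\sigma_3<\sigma^*$ and $\epsilon>0$. By Lemma 1, $2\theta^2>1$. We use a uniformly random codebook, so the roots are independent and uniform. Label the reads $y_1,\dots,y_n$ in random order, and condition on this labeling, which the decoder does not know. The sites are then i.i.d.

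A *candidate* is a complete binary tree of height at most $t$ whose leaves carry distinct labels. Nodes of candidates and of the true forest are identified with their sets of labels. For $a\in\mathbb Z^n$ put

$$z_j(a)=(2\theta)^{-j}\sum_ia_iy_i.$$

The *census* of a node $w$ of height $j$ is $z(w)=z_j(\mathbf 1_w)$. This is the linear estimator of Kesten and Stigum [12]. Expectations below refer to a single site. Let $v_j=\mathbb Ez(v)^2$ for a true node $v$ of height $j$. A node is *pure* if at least $90\%$ of its labels lie in one true node of the same height.

### A. Proof of achievability bound

**Claim 6.** *There is $c_0>0$ for which the following hold.*

*(a) If $\|a\|_\infty\le1$ and $a$ has at most $\rho2^j$ nonzero entries, where $\rho\le1$, then $\Pr(|z_j(a)|>x)\le2e^{-c_0x^2/\rho}$.*

*(b) Every impure node $w$ of height $j$ has $\mathbb Ez(w)^2\le v_j-c_0$.*

*(c) Fix $r,C_0,\eta,E>0$, and let $K$ be a sufficiently large constant. Take $K$ distinct nodes of a fixed candidate. Attach to each a function, bounded by $C_0$ and $C_0$-Lipschitz, of the single-site censuses within depth $r+1$ below it. For large $L$, the average of these functions over the nodes and over $\ell\ge L/2$ sites is within $\eta$ of its mean, except with probability $2^{-EL}$.*

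*The same conclusion holds, with the same mean, if each census $z(w)$ is replaced by $z_j(a)$ for a fixed integer vector with $\|a\|_\infty=O(1)$ and $\|a-\mathbf 1_w\|_1=o(2^j)$.*

As in [14], we improve the linear estimate by a bounded number of steps of belief propagation.

**Claim 7.** *There are a constant $r\ge1$ and odd, uniformly Lipschitz functions $\varphi_j$, $j\ge r$, bounded by $2\theta/(1+\theta^2)<1$, with the following properties. Define the feature $m(w)$ of a node of height $j$ by applying $\varphi_j$, site by site, to the censuses of its $2^r$ descendants at depth $r$.*

*(a) True siblings satisfy $\mathbb E\log(1+\theta^2m(v)m(v'))\ge\sigma_3$.*

*(b) A true root and its input bit $X$ satisfy $\mathbb E\log(1+\theta_{\rm syn}Xm(v))\ge C_{\rm tree}-\epsilon$.*

*(c) Every partition $\pi$ of the coordinates of $Y^{(r)}$ satisfies $\sum_{A\in\pi}H(Y^{(r)}_A)-H_r\ge\sigma_3(|\pi|-1)$.*

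By Claim 6(a), we can fix $\lambda$ such that $\mathbb E\min(z(v)^2,\lambda)\ge v_j-c_0/4$ for every true node. Set

$$D=\lceil L^{1/4}\rceil,\qquad G=\lceil L^{1/8}\rceil,\qquad\rho=2^{-3D}.$$

A list of label sets *covers height $h$* if, for every true node $v$ of height $j\le h$, it contains a set $S$ with $|S\triangle v|\le\rho2^j$. The constants $\delta$ and $K_1$ below are chosen later. Ties are broken by a fixed rule.

> **Algorithm 1 (one stage of the decoder).**
>
> *Input:* the reads on $\ell$ sites, a height $h$, and for each site $e$ a list $\mathcal L_e$ of at most $2^{L^2}$ sets, computed without site $e$.
>
> Examine all candidates of height at most $\min(h+D,t)$.
>
> 1. For a node $x$ of height $j\le h$ and a site $e$, find the member $S$ of $\mathcal L_e$ nearest to $x$. At site $e$, let $\zeta(x)$ be $z_j(\mathbf 1_S)$ clipped to $[-L,L]$.
> 2. Put $\hat z(w)=z(w)$ if $w$ has height at most $D$. Otherwise put $\hat z(w)=(2\theta)^{-D}\sum_x\zeta(x)$, summing over the descendants at depth $D$. Compute features from $\hat z$.
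> 3. A node $w$ of height $j\ge1$, with children $w_1,w_2$, *fails* if it violates one of the following tests. Averages are over the $\ell$ sites.
>    - (T1) The average of $\min(\hat z(w)^2,\lambda)$ is at least $v_j-c_0/2$.
>    - (T2) If $j>r$, the average of $\log(1+\theta^2m(w_1)m(w_2))$ is at least $\sigma_2$.
>    - (T3) If $j=r$, the empirical law of the columns of its reads, taken up to a global sign, is entrywise within $\delta$ of the corresponding law for $Y^{(r)}$.
> 4. A candidate is *admissible* if each of its nodes has at most $K_1$ failing nodes within depth $6D$.
> 5. For each height $j$, output the label sets of a maximal family of admissible candidates that pairwise differ in more than $\rho2^j$ labels. Truncate the combined list to $2^{L^2}$ sets.

Start from the list of singletons and use $s=\lceil t/D\rceil$ stages. Stage $i$ runs on every set of $L-s+i$ sites. It obtains $\mathcal L_e$ from stage $i-1$ on the same set with $e$ removed. Thus $\ell=(1-o(1))L$ throughout. In the last stage, an admissible candidate of height $t$ is *flawless* if no node within depth $6D$ of its top fails.

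**Claim 8.** *For suitable constants $\delta$ and $K_1$ the following hold.*

*(a) The probability that all input lists cover height $h$, but the output does not cover height $\min(h+D,t)$, is at most $2^{-L}$.*

*(b) With probability $1-o(1)$, all but $o(M)$ true trees are flawless, and their computed features are uniformly within $o(1)$ of the exact ones. Moreover, every set of features of flawless candidates that is $\epsilon$-separated in the maximum norm has at most $M2^{\epsilon L}$ members.*

The decoder takes a maximal $\epsilon$-separated set $\mathcal F$ of features of flawless candidates. It calls a strand $x$ *matched* if some $m\in\mathcal F$ satisfies

$$\sum_{e\le L}\log(1+\theta_{\rm syn}x_em_e)\ge(C_{\rm tree}-C_1\epsilon)L.$$

It outputs the unique codeword with at least $(1-\epsilon)M$ matched strands, if there is one. For a constant $C_1$ depending only on $p$, Claims 7(b) and 8(b) and the law of large numbers show that the transmitted codeword qualifies with probability $1-o(1)$.

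The strands of any other codeword are independent, uniform and independent of $\mathcal F$. For fixed $m$, the product $\prod_e(1+\theta_{\rm syn}x_em_e)$ has mean $1$. When $|\mathcal F|\le M2^{\epsilon L}$, such a codeword therefore qualifies with probability at most

$$2^M\big(M2^{\epsilon L}2^{-(C_{\rm tree}-C_1\epsilon)L}\big)^{(1-\epsilon)M}.$$

A union bound over the codebook, followed by $\epsilon\to0$, proves Theorem 2. ∎

### B. Proofs of intermediate claims

*Proof of Claim 6.* (a) Let $S$ be the support of $a$. Reveal the bits from the roots downward, and then the sequencing errors. Revealing a node $v$ of height $i$ changes the conditional mean of $\sum_k a_ky_k$ by at most $2\theta^i|S\cap v|$. The squares of these bounds, including those for sequencing, sum to at most

$$O(|S|)\sum_i\theta^{2i}\min(2^i,2^j)=O\big(\rho(2\theta)^{2j}\big).$$

Apply Azuma's inequality.

(b) Two distinct reads whose lowest common ancestor has height $i$ have covariance $\theta_{\rm seq}^2\theta^{2i}$. Hence

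$$\mathbb E\Big(\sum_{k\in w}y_k\Big)^2=\sum_{i=0}^tb_i\sum_{v\text{ of height }i}|w\cap v|^2,$$

where the coefficients satisfy $b_i\ge\theta_{\rm seq}^2\theta^{2i}(1-\theta^2)$. The inner sum is at most $2^j\min(2^i,2^j)$, with equality if $w$ is true. If $w$ is impure, the inner sum for $i=j$ is at most $0.9\cdot4^j$. This proves (b).

(c) Put $\kappa=\log(2\theta^2)\in(0,1)$. The covariances of one read with any $x$ reads sum to $O(x^\kappa)$. So the covariance of a census of height $j$ with a sum of $k$ disjoint censuses of height $j'$ is $O(k^\kappa\theta^{j'-j})$. In particular, two censuses have covariance $O(\theta^{|j-j'|})$.

Only $O(K)$ censuses occur, each a bounded number of times, and distinct nodes of equal height are disjoint. Split according to whether $|j-j'|\le g$. The covariances of one census with all the others then sum to $O(K^\kappa\theta^{-g}+K\theta^g)$, which is $o(K)$ for a suitable $g$.

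We now use Newman's argument [15]. For an attached function $F$, let $\Sigma$ be $C_0$ times the sum of its arguments. Both $\Sigma+F$ and $\Sigma-F$ increase with the reads, whose law is a marginal of a ferromagnetic Ising model. The FKG inequality gives $\operatorname{Cov}(F,F')\le\operatorname{Cov}(\Sigma,\Sigma')$.

The single-site average thus deviates from its mean by more than $\eta/4$ with probability at most $q_K$, where $q_K\to0$. By (a), the stated replacement changes that average by $o(1)$ in probability. An overall deviation of $\eta$ requires deviations of $\eta/2$ at $\eta\ell/(4C_0)$ or more sites. Its probability is at most $2^\ell(q_K+o(1))^{\eta\ell/(4C_0)}$. ∎

*Proof of Claim 7.* Round each census $z$ independently to a random sign with mean $z/A$, clipped to $[-1,1]$. The census of a true node has correlation $\mathbb E[uz]=\theta_{\rm seq}$ with its bit $u$. For a large constant $A$, Claim 6(a) shows that the rounded sign is the output of a BSC with correlation at least $\theta_{\rm seq}/(2A)$, uniformly in the height.

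Let $\tilde m$ be the posterior mean of a true node's bit given the $2^r$ rounded signs at depth $r$. Let $\varphi_j$ be its expectation over the rounding. This function is odd and uniformly Lipschitz. It is bounded by $2\theta/(1+\theta^2)$, the largest posterior mean given both children.

With $\tilde m$ in place of $m$, the expectations in (a) and (b) are mutual informations for the tree channel. By data processing and Lemma 1, they are at least $J-o_r(1)$ and $C_{\rm tree}-o_r(1)$, uniformly in $j$. By Jensen's inequality, averaging over the rounding can only increase them. Thus (a) and (b) hold for all large $r$.

The numbers $2^{-s}(H_s-\sigma_3)$ exceed $\bar H$ and converge to it. So for infinitely many $r$, the minimum over $s\le r$ is attained at $s=r$. For such $r$, Lemma 2 gives (c). ∎

*Proof of Claim 8.* The idea is that an admissible candidate has only boundedly many wrong links in each window of depth $5D$. Links between distant subtrees are limited by (T2) and (T3), and the remaining ones by (T1).

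*Step 1: a good event.* Let $\mathcal G$ be the event that the following two conditions hold.

- Every true node satisfies $|z(v)|\le L$ at every site.
- If $S\in\mathcal L_e$, $v$ is true of height $j$, and $|S\triangle v|\le3\rho2^j$, then $|z_j(\mathbf 1_S-\mathbf 1_v)|\le2^{-D}$ at site $e$.

The list $\mathcal L_e$ is independent of site $e$. By Claim 6(a), the individual failure probabilities are $e^{-\Omega(L^2)}$ and $e^{-\Omega(2^D)}$. Hence $\Pr(\mathcal G^c)=2^{-\omega(L)}$.

All estimates of $\hat z$ below hold when $\mathcal G$ occurs and the input lists cover height $h$. Probabilities are computed without conditioning on these events.

*Step 2: broken nodes.* For a candidate node $w$, let $\alpha(w)$ be a true node of the same height with the largest overlap. An internal node is *broken* if it or one of its children is impure. Put

$$\Delta(w)=\mathbf 1_{\alpha(w_1)}+\mathbf 1_{\alpha(w_2)}-\mathbf 1_{\alpha(w)}.$$

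If $w$ is not broken, then $\alpha(w_1)$ and $\alpha(w_2)$ are distinct and both meet $\alpha(w)$. They are its two children, so $\Delta(w)=0$. Writing $x\preceq w$ when $x$ is $w$ or a descendant of $w$, we have

$$\mathbf 1_w=\mathbf 1_{\alpha(w)}+\sum_{x\preceq w,\ x\text{ broken}}\Delta(x).\tag{8}$$

For a constant $K$, call a candidate *$K$-sparse* if each node has at most $K$ broken nodes within depth $5D$. At depth $i$ below $w$ there are then at most $K\max(1,2^{i-5D})$ broken nodes. This gives the first of two facts about sparse candidates.

**(F1)** For $g\le5D$, the terms of (8) at depth greater than $g$ have total $\ell_1$ norm at most $2Kt2^{-g}|w|$.

**(F2)** Let $w$ have height $j$. Let $\mathcal I$ be a set of $O(1)$ broken nodes that includes all those within depth $G/2$ of $w$. Put $a_w=\mathbf 1_{\alpha(w)}+\sum_{x\in\mathcal I,\,x\preceq w}\Delta(x)$. Then $\|a_w-\mathbf 1_w\|_1=o(2^j)$, and $\hat z(w)=z_j(a_w)+o(1)$ at every site.

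The first assertion of (F2) follows from (F1). For the second, suppose that $j>D$, and consider the descendants $x$ at depth $D$. All but $K$ of them have no broken node within depth $4D$. For these, (F1) gives $|x\triangle\alpha(x)|\le\rho|x|$. The nearest list member is then within $3\rho|x|$ of $\alpha(x)$, so $|\zeta(x)-z(\alpha(x))|\le2^{-D}$. For the other descendants the error is at most $2L$.

Thus $\hat z(w)$ is within $(1+2KL)(2\theta)^{-D}$ of $z_j$ applied to (8) truncated to depths less than $D$. For $j\le D$ this holds exactly. The truncated vector differs from $a_w$ by $O(1)$ terms, each contributing at most $3L(2\theta)^{-G/2}=o(1)$. This proves (F2).

*Step 3: true subtrees are admissible.* They have no broken nodes, so $\hat z=z+o(1)$. At a failing true node, one of boundedly many bounded Lipschitz statistics exceeds its mean by a fixed margin, after a choice of sign.

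There are $n2^{O(D)}$ ways to choose $K_1+1$ nodes within depth $6D$ of one node, together with their statistics. By Claim 6(c) with $E=3$, a large constant $K_1$ makes all the true subtrees examined admissible, except with probability $2^{-2L}$.

*Step 4: patterns.* Consider a $K$-sparse candidate with top $w_0$ of height $j_0>r$. Connect two broken nodes if their distance in the candidate is at most $G$. Every component has at most $K$ nodes, since $K+1$ connected nodes would lie within depth $KG$ of their lowest common ancestor.

Let $\mathcal I$ be the union of the components that have a node within depth $5D$ of $w_0$. Then $|\mathcal I|\le K^2$, and (F2) applies to all nodes within depth $r+1$ of $\mathcal I\cup\{w_0\}$.

Let $\mathcal T$ consist of the internal nodes that are ancestors of nodes of $\mathcal I$ or lie within distance $2r$ of $\mathcal I\cup\{w_0\}$. This set is closed under taking ancestors, has size $O(D)$, and lies within depth $6D$. Every broken node in $\mathcal T$ belongs to $\mathcal I$. For a broken ancestor deeper than $5D$, this is because some step of the component below it passes through it.

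A *frontier* node is a child of a node of $\mathcal T$ that is not itself in $\mathcal T$. Frontier nodes are pure, since an impure one would have its parent in $\mathcal I$ and so would belong to $\mathcal T$. For $w$ in $\mathcal T$ or on the frontier, telescoping gives

$$a_w=\sum_{f\preceq w,\ f\text{ on the frontier}}\mathbf 1_{\alpha(f)}.$$

The *pattern* of the candidate records $j_0$, the shape of $\mathcal T$, which of its nodes are broken, impure or failing, and the true nodes $\alpha(f)$.

Follow the $O(D)$ true lineages of the $\alpha(f)$ upward. There is a least height $j_1\ge j_0$ such that no two of them merge in the next $G$ levels, or before the roots are reached. It satisfies $j_1\le j_0+O(DG)$. Call the $k$ distinct true subtrees at height $j_1$ the *families* of the pattern.

The top strings of the families have joint density at most $(1+\theta^G)^{kL}\le2$. At the cost of a factor $2$ in probability, we may therefore treat the families as independent trees with uniform roots.

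Once the families are chosen, each $\alpha(f)$ has $2^{O(DG)}$ possibilities. Since $D^2G=o(L)$, there are at most $n^k2^{o(L)}$ patterns with $k$ families. If $j_0=t$, there are at most $M^k2^{o(L)}$.

*Step 5: the cost of mixing families.* Begin with each family in a group of its own. Process the nodes of $\mathcal T$ of height at least $r$ in increasing order of height. At each node, unite the groups represented on the frontier below it. After $w_0$, one group remains.

A node of height greater than $r$ unites at most two groups, and it does so only if it belongs to $\mathcal I$. To see this, note that every pure node $w'$ in $\mathcal T$ or on the frontier has a frontier descendant $f$ with $\alpha(f)\subseteq\alpha(w')$. Indeed, at least $80\%$ of its labels lie both in $\alpha(w')$ and in $\alpha$ of their frontier node. The two children of an unbroken node therefore share a family.

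A node of height $r$ that unites several groups has a node of $\mathcal I$ at or below it. The frontier below it thus consists of its $2^r$ leaves.

Let $\mathcal E$ be the event that every uniting node not marked as failing passes an idealized test. At height $r$ this is (T3). Above height $r$ it is (T2), computed from the vectors $a_w$, with threshold $\sigma_1$. By (F2), a candidate with the given pattern forces $\mathcal E$.

These tests are invariant under permuting sites and flipping the signs of whole sites. Given that the earlier tests passed, the current groups are therefore independent, and each has a law invariant under these operations.

- For (T2), features are odd, so $\prod_e(1+\theta^2m_e(w_1)m_e(w_2))$ has conditional mean $1$. The test passes with probability at most $2^{-\sigma_1\ell}$.
- For (T3), suppose that $g$ groups are united. Given that the test passes, sign invariance puts the full column type within $2\delta$ of the law of $Y^{(r)}$ with probability at least $1/2$. For small $\delta$, (1) and Claim 7(c) bound the passing probability by $2^{-\sigma_1\ell(g-1)}$.

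If $f_0$ nodes are marked as failing, it follows that

$$\Pr(\mathcal E)\le2\cdot2^{-\sigma_1\ell(k-1-2^rf_0)}.\tag{9}$$

*Step 6: admissible candidates are sparse.* Let $K>2^r$ be a constant to be chosen. Suppose that an admissible candidate is not $K$-sparse, and take a lowest node with more than $K$ broken nodes within depth $5D$. The candidate below it is admissible and $(2K+1)$-sparse. Form its pattern, which has $f_0\le K_1$.

Since $\sigma<\sigma_1$, there is a constant $K_2$, independent of $K$, such that the sum of (9) over all these patterns with $k\ge K_2$ is at most $2^{-2L}$ for large $L$.

There are at most $2^{K_2L}$ patterns with $k<K_2$. In each, $\mathcal I$ contains at least $K/2$ impure nodes, of which at least $K/2-K_1$ are marked as passing. Fix one $(2K+1)$-sparse candidate with that pattern, disregarding the failure marks. This choice does not depend on the read values.

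By (F2), passing (T1) makes the site average of $\min(z_j(a_w)^2,\lambda)$ at least $v_j-c_0/2-o(1)$ at each of these nodes. By Claim 6(b), the corresponding mean for the fixed candidate is at most $v_j-c_0$. For large $K$, Claim 6(c) bounds the probability by $2^{-(K_2+2)L}$.

Hence all admissible candidates are $K$-sparse, except with probability $O(2^{-2L})$.

*Step 7: conclusion.* By (F1), an admissible candidate of height $j$ is within $\rho2^j/2$ of its expansion (8) truncated at depth $5D$. There are only $n^{O(K)}$ such vectors, so the output list is not truncated. By Step 3 and maximality, it covers the required height. This proves (a).

Iterating (a), all lists used in the last stage have the covering property, except with probability $sL^s2^{-L}=o(1)$. By Hoeffding's inequality and a union bound over $2^{6D+1}$ nodes, each true tree is flawless with probability $1-o(1)$. Its computed feature is accurate by (F2).

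Finally, (F2) shows that the feature of a flawless candidate is within $o(1)$ of a vector determined by its pattern and the reads. By (9) with $f_0=0$, the expected number of such patterns for which $\mathcal E$ holds is at most

$$2^{o(L)}\sum_{k\ge1}M^k2^{-\sigma_1L(k-1)}=M2^{o(L)}.$$

Markov's inequality proves (b). ∎

## VI. Properties of the Tree Channel

Let $m_s$ be the posterior mean of the synthesized bit given $Y^{(s)}$. We use two known results. By the theorem of Yu and Polyanskiy [11, Theorem 1], $m_s$ converges in distribution to a limit that is the same for all $p_{\rm seq}<1/2$. This limit is identically zero if and only if $2\theta^2\le1$ [12], [13].

*Proof of Lemma 1.* Let $\psi(x)=1-h_2((1+x)/2)$, and let $m_s'$ be an independent copy of $m_s$. The two halves of $Y^{(s+1)}$ have likelihood ratio $1+\theta^2m_sm_s'$ with respect to the product of their laws. Hence

$$I(X;Y^{(s)})=\mathbb E\psi(\theta_{\rm syn}m_s),\qquad J_s:=2H_s-H_{s+1}=\mathbb E\psi(\theta^2m_sm_s').\tag{10}$$

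This proves the assertions about the existence and vanishing of $C_{\rm tree}$ and $J$, and their independence of $p_{\rm seq}$.

Every $J_s$ is positive, so $2^{-s}H_s$ decreases to $\bar H$, and

$$H_s-2^s\bar H=\sum_{i\ge0}2^{-i-1}J_{s+i}\longrightarrow J.$$

Thus $0\le\sigma^*\le J$, and $\sigma^*>0$ if $J>0$.

Now take $p_{\rm seq}=0$. By data processing, $J_s$ is nonincreasing. So $\sigma^*=J\le\psi(\theta^2)=1-h_2(2p(1-p))$.

If $2\theta^2>1$, the census variances satisfy $v_0=1$ and $v_{s+1}=(v_s+\theta^2)/(2\theta^2)$. It follows that $\mathbb Em_s^2\ge1/v_s\ge2-\theta^{-2}$. The function $x\mapsto\psi(\sqrt x)$ is convex and increasing, so (10) gives

$$J\ge\psi(2\theta^2-1)=1-h_2(4p(1-p)),\qquad C_{\rm tree}\ge\psi\big(\theta_{\rm syn}\sqrt{2-\theta^{-2}}\big).\qquad∎$$

The last lemma is an instance of the lattice property of optimal partitions [10].

**Lemma 2.** *Let $\mathcal V$ index the reads of the tree channel, with or without its root bit, and let $x$ be real. The minimum of $\sum_{A\in\pi}(H(A)-x)$ over partitions $\pi$ of $\mathcal V$ is attained by one of the following: the one-block partition, or the partition of the reads into subtrees of a common height, with the root, if present, in a block of its own.*

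*Proof.* Put $f=H-x$, and let $\pi$ be a minimizer with the fewest blocks. Let $B$ be a block of any minimizer, and let $A_1,\dots,A_k$ be the blocks of $\pi$ that meet it. Submodularity and the optimality of $B$ give

$$f(B)+\sum_if(A_i)\ge f\Big(\bigcup_iA_i\Big)+\sum_if(A_i\cap B)\ge f\Big(\bigcup_iA_i\Big)+f(B).$$

Merging the $A_i$ therefore yields a minimizer, so $k=1$. Hence every minimizer refines $\pi$, which makes $\pi$ unique and invariant under the automorphisms of the tree.

If the root shares its block with a read, invariance puts all reads in that block. Otherwise, suppose that two reads with lowest common ancestor at height $j$ share a block. Invariance and transitivity then put every subtree of height $j$ inside a block. Taking the largest such $j$ completes the proof. ∎

## References

[1] K. Goyal, S. Pearson, J. Ribeiro and S. Kas Hanna, "The synthesis–sequencing channel for DNA-based data storage," arXiv:2606.07216, 2026.

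[2] I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," *IEEE Trans. Inf. Theory*, 2021.

[3] A. Lenz, P. H. Siegel, A. Wachter-Zeh and E. Yaakobi, "The noisy drawing channel: Reliable data storage in DNA sequences," *IEEE Trans. Inf. Theory*, 2023.

[4] N. Weinberger and N. Merhav, "The DNA storage channel: Capacity and error probability bounds," *IEEE Trans. Inf. Theory*, 2022.

[5] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300, 2026.

[6] E. Mossel, "Phase transitions in phylogeny," *Trans. Amer. Math. Soc.*, 2004.

[7] C. Daskalakis, E. Mossel and S. Roch, "Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture," *Probab. Theory Related Fields*, 2011.

[8] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

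[9] C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced and T. Liu, "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, 2015.

[10] H. Narayanan, "The principal lattice of partitions of a submodular function," *Linear Algebra Appl.*, 1991.

[11] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," *IEEE Trans. Inf. Theory*, 2024; arXiv:2211.15242.

[12] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, 1966.

[13] P. M. Bleher, J. Ruiz and V. A. Zagrebnov, "On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice," *J. Stat. Phys.*, 1995.

[14] E. Mossel, J. Neeman and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Ann. Appl. Probab.*, 2016.

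[15] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Math. Phys.*, 1980.

[16] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, 2016.

[17] B. Balle, J. Bell, A. Gascón and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.
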